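# Instance-optimal estimation of $L_k$-norms at every confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adar (2026) gave an unbiased $(1\pm\varepsilon)$-estimator of $\|\mu\|_2^2$ whose expected sample complexity is optimal for every distribution $\mu$ when the failure probability $\eta$ is constant. Its cost bound grows linearly in $1/\eta$.

We determine the per-instance complexity for every $\eta$. With $L=\ln(8/\eta)$ and $t_\mu=\|\mu\|_3^3/\|\mu\|_2^4-1$, it is
$$\Theta\left(\frac{\sqrt L}{\varepsilon\|\mu\|_2}+\frac{L}{\sqrt\varepsilon\,\|\mu\|_2}+\frac L\varepsilon+\frac{Lt_\mu}{\varepsilon^2}\right),$$
and a single unbiased estimator attains it on all inputs. We also determine the per-instance complexity of estimating $\|\mu\|_k^k$ for every integer $k\ge2$, up to constants independent of $k$. One estimator comes within a factor $O(1+\log\log(2k)/L)$ of this optimum on all inputs, and this factor is in general unavoidable.

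## 1 Introduction

The probability that $k$ independent samples from a distribution $\mu$ all coincide is $\|\mu\|_k^k$. Uniformity testers rely on the case $k=2$, and the general case defines Rényi entropy of order $k$. We ask how many samples are needed to estimate this quantity for each individual $\mu$, when nothing about $\mu$ is known in advance.

An *$(\varepsilon,\eta)$-estimator* draws samples until it chooses to stop. On every input $\mu$, it must halt almost surely and return a value in $(1\pm\varepsilon)\|\mu\|_k^k$ with probability at least $1-\eta$. Let $\mathrm{OPT}(\mu)$ be the infimum, over all such estimators, of the expected number of samples on input $\mu$. The infimum includes estimators designed specifically to be fast on $\mu$. Throughout, $0<\varepsilon\le1$, $0<\eta\le1/3$ and
$$L=\ln(8/\eta),\qquad t_\mu=\|\mu\|_{2k-1}^{2k-1}/\|\mu\|_k^{2k}-1 .$$

For $k=2$ and constant $\eta$, Batu and Canonne [BC17] used $O(1/(\varepsilon^2\|\mu\|_2))$ samples. Adar [Ada26] gave an unbiased estimator of expected cost
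$$O\left(\frac1\eta\left(\frac1{\varepsilon\|\mu\|_2}+\frac{t_\mu}{\varepsilon^2}\right)\right)$$
and a matching per-instance lower bound for constant $\eta$. Taking a median of independent runs replaces $1/\eta$ by $L$, but gives up unbiasedness. In identity testing, such repetition is known to be suboptimal [DGPP18].

For higher orders, the study of worst-case complexity goes back to [AOST17]. An early-stopping estimator appears in [Sko23], and growing orders are treated in [AK26]. Skórski [Sko26] determined the minimax complexity of integer-order Rényi entropy up to absolute constants. In our normalization, he shows that $O(k^2L/(\varepsilon^2\|\mu\|_k))$ samples suffice, and he raises adaptive high-confidence estimation with matching lower bounds as a further problem.

Our first theorem settles $k=2$ at every confidence level.

**Theorem 1.1** (Short form of Lemmas 4.3, 4.5 and 4.9, for $k=2$). There is an unbiased $(\varepsilon,\eta)$-estimator of $\|\mu\|_2^2$ whose expected sample complexity on every $\mu$ is
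$$O\left(\frac{\sqrt L}{\varepsilon\|\mu\|_2}+\frac{L}{\sqrt\varepsilon\,\|\mu\|_2}+\frac L\varepsilon+\frac{Lt_\mu}{\varepsilon^2}\right).$$
If $\varepsilon\le1/200$, then $\mathrm{OPT}(\mu)$ has this order for every $\mu$.

On the uniform distribution over $d$ elements, this improves even on the biased median estimator, by a factor of order $\min\{\sqrt L,1/\sqrt\varepsilon,\sqrt d\}$.

**Theorem 1.2** (Short form of Lemmas 4.3, 4.5 and 4.9). For every integer $k\ge2$, there is an unbiased $(\varepsilon,\eta)$-estimator of $\|\mu\|_k^k$ with expected sample complexity $O_k(N^\circ)$, where
$$N^\circ=\frac{Lt_\mu}{\varepsilon^2}+\frac L\varepsilon+\frac{L}{\varepsilon^{1/k}\|\mu\|_k}+\frac{\sqrt L\,\|\mu\|_{2k-2}^{k-1}}{\varepsilon\|\mu\|_k^k}+\frac{L^{1/k}}{\varepsilon^{2/k}\|\mu\|_k}.$$
If $\varepsilon\le1/200$, then $\mathrm{OPT}(\mu)=\Theta_k(N^\circ)$ for every $\mu$.

For fixed $k$ and $\eta$, the uniform distribution therefore costs $\Theta(\sqrt d/\varepsilon+d^{1-1/k}/\varepsilon^{2/k})$ samples. The bound of [Sko26] for it is $O(d^{1-1/k}/\varepsilon^2)$.

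Both theorems follow from a result whose constants do not depend on $k$. It uses the explicit quantity $N^*(\mu)$ of Definition 4.2.

**Theorem 1.3** (Short form of Lemmas 4.5, 4.9 and 4.10). Let $\rho=1+\ln\ln(2k)/L$. The following hold with absolute constants.

- If $\varepsilon\le1/200$, then $\mathrm{OPT}(\mu)=\Theta(N^*(\mu))$ for every $\mu$.
- A single unbiased $(\varepsilon,\eta)$-estimator has expected cost $O(\rho N^*(\mu))$ on every $\mu$.
- If $e^{-k}\le\varepsilon\le1/200$, then every $(\varepsilon,\eta)$-estimator has expected cost $\Omega(\rho N^*(\mu))$ on some $\mu$.

In the last range of $\varepsilon$, constant-factor instance optimality is thus possible exactly when $\log\log k=O(\log(1/\eta))$.

## 2 Preliminaries

The domain is countably infinite, and $\mu_i$ is the mass of element $i$. We write
$$F=\|\mu\|_k^k,\qquad b=\max_i\mu_i,\qquad v=\operatorname{Var}_{i\sim\mu}[\mu_i^{k-1}]=t_\mu F^2 .$$
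Note that $b^k\le F\le b^{k-1}$. The falling factorial is $(x)_k=x(x-1)\cdots(x-k+1)$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripted constants are absolute and fixed. In statements that do not involve $\eta$, the parameter $L\ge3$ is arbitrary.

**Poisson samples.** A *sample of rate $m$* consists of $M\sim\mathrm{Poi}(m)$ draws from $\mu$. Its counts $X_i\sim\mathrm{Poi}(m\mu_i)$ are independent. We set
$$\hat\mu_i=X_i/m,\qquad S_i=m\left(\sqrt{\hat\mu_i}-\sqrt{\mu_i}\right)^2 .$$

**Collision statistics.** We use
$$Z=\sum_i\frac{(X_i)_k}{m^k},\qquad U=\sum_i\frac{(X_i)_k}{(M)_k}.$$
If $M<k$, the sample is extended to $k$ draws before computing $U$. We have $\mathbb E Z=F$. The statistic $U$ is the fraction of $k$-tuples that collide, so it has mean $F$ conditionally on the sample size.

**Large-deviation bounds.** The standard facts (A1)–(A6) used below are stated in Appendix A.

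## 3 Non-technical overview

Section 4 states the main lemmas, and the later sections prove them.

**Upper bound.** The output is always $U$, computed on fresh samples, which makes it unbiased. The work lies in choosing the sample size. Following [Ada26], we treat this as a search for an advice. We double a candidate size until a test confirms that it is sufficient. Pilot variance estimates and geometric schedules are familiar from mean estimation [DKLR00, MSA08].

The test never estimates $\|\mu\|_{2k-1}^{2k-1}$ and $F^2$ separately. It builds the function $i\mapsto\hat\mu_i^{k-1}$ from one sample and measures its variance on another. This avoids cancellation between two nearly equal quantities.

The test's error probabilities decay geometrically along the doubling sequence, with one exception. The largest mass may be underestimated at each of $O(\log k)$ scales. A union bound over these scales produces the $\log\log k$ term.

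**Lower bound.** We use four perturbations of $\mu$:

- moving some mass to very light elements;
- tilting along $\mu_i^{k-1}$, as [Ada26] does for $k=2$;
- raising the largest mass;
- raising a sparse random set of masses.

Random perturbations go back at least to [Pan08] in this area, and hidden spikes are used in the minimax bounds of [AK26, Sko26]. Here the height and probability of every spike are fitted to $\mu$.

For the $\log\log k$ factor, we embed the problem of deciding whether a single mass lies below a threshold. The resulting loss is the iterated-logarithm phenomenon of Farrell [Far64]. We prove it through disjoint windows of stopping times, as in Chen and Li [CL15].

## 4 Technical overview

### 4.1 Sufficient sample sizes

Define
$$\gamma(x,u)=k^2xu\,(x+\sqrt{xu})^{k-2},\qquad \psi_{n,\tau}(x)=\max_{s\ge1}\ e^{-s}\min\left\{1,\frac{\gamma(x,s/n)}\tau\right\}^2 .$$
Informally, an empirical mass deviates from $x$ by $\sqrt{xs/n}$ with probability about $e^{-s}$, and $\gamma(x,s/n)$ is the nonlinear part of the resulting change in $x^k$. The cap at $1$ discounts changes that are very large but rare.

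**Definition 4.1.** For $\tau>0$, a real number $n>0$ is *$(\tau,L)$-sufficient* for $\mu$ if:

- (S1) $k^2Lv/n\le\tau^2$.
- (S2) $\gamma(b,L/n)\le\tau$ and $(L/n)^k\le\tau$.
- (S3) $\sum_i\psi_{n,\tau}(\mu_i)\le1/L$.
- (S4) $LF(k/n)^k\le\tau^2$.

Each condition is preserved when $n$ or $\tau$ increases, or when $L$ decreases. Condition (S2) implies
$$k^2LF/n\le k^2Lb^{k-1}/n\le\tau. \tag{1}$$

**Definition 4.2.** Let $N=N(\varepsilon,L)$ be the least $(\varepsilon F,L)$-sufficient number. Set
$$N^*(\mu)=\begin{cases}N&\text{if }b\le3/4,\\ k^2L(1-b)/\varepsilon^2+kL/\varepsilon&\text{if }b>3/4.\end{cases}$$

**Lemma 4.3.** $N^*(\mu)=\Theta_k(N^\circ)$.

### 4.2 Reference estimators

**Lemma 4.4.** There are constants $K_0,C_0\ge1$ with the following property. If $n$ is $(\tau,L)$-sufficient, then in a sample of rate $m\ge K_0n$:

- (a) $|Z-F|\le F/4+C_0\tau$ with probability at least $1-5e^{-L}$.
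- (b) If $\tau\le F$, then $|U-F|\le C_0\tau$ with probability at least $1-7e^{-L}$.

For $k=2$, related tail bounds at a fixed sample size appear in [GLZ00, Sko20].

### 4.3 Top-level algorithm

**Lemma 4.5.**

- (a) There is an unbiased $(\varepsilon,\eta)$-estimator with expected cost $O(\rho N^*(\mu))$ on every $\mu$.
- (b) For each $\mu$, there is an unbiased $(\varepsilon,\eta)$-estimator with expected cost $O(N^*(\mu))$ on that $\mu$.

### 4.4 Testing an advice

Procedure $\mathsf{Test}(m,\tau)$ has additional parameters $\varepsilon,L$. It takes an integer $m\ge1$ and draws $O(m)$ samples in expectation. Its acceptance probability is nondecreasing in $\tau$.

**Lemma 4.6.** Let $\tau\le\varepsilon F$, let $n$ be $(\tau,L)$-sufficient, and let $m\ge Cn$. Then $\mathsf{Test}(m,\tau)$ accepts with probability at least $9/10$.

**Lemma 4.7.** There is a constant $J_0\ge6$, and there are numbers $\beta_m\le2e^{-L}$ independent of $\tau$, such that:

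- $\sum_{r\ge0}\beta_{2^r}\le Ce^{-L}\ln k$.
- If $\tau\ge\varepsilon F$, $J\ge J_0$, and $Jm$ is not $(\tau,L)$-sufficient, then $\mathsf{Test}(m,\tau)$ accepts with probability at most $\beta_m+3e^{-JL/J_0}$.

### 4.5 Distributions with a dominant element

Procedure $\mathsf{Shortcut}$ either declines or returns $U$ computed on fresh samples.

**Lemma 4.8.** Let $\delta=1-b$. On every input:

- $\mathsf{Shortcut}$ returns a value outside $(1\pm\varepsilon)F$ with probability at most $3e^{-L}$.
- It declines with probability at most $16\delta/\varepsilon$.
- Its expected cost is $O(\min\{k^2L/\varepsilon,\ k^2L\delta/\varepsilon^2+kL/\varepsilon\})$.

### 4.6 Lower bounds

**Lemma 4.9.** If $\varepsilon\le1/200$, every $(\varepsilon,\eta)$-estimator has expected cost $\Omega(N^*(\mu))$ on every $\mu$.

**Lemma 4.10.** If $e^{-k}\le\varepsilon\le1/200$, every $(\varepsilon,\eta)$-estimator has expected cost $\Omega(\rho N^*(\mu))$ on some $\mu$.

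## 5 Elementary tools for the upper bound

**Lemma 5.1.**

- (a) The ratio $\gamma(x,u)/u$ is nondecreasing in both variables, and $\gamma$ is homogeneous of degree $k$. For $0\le\theta\le1$,
$$\gamma(\theta x,u)\ge\theta^{k-1}\gamma(x,u),\qquad \gamma(x,\theta u)\ge\theta^{k/2}\gamma(x,u).$$
- (b) $\gamma(x,u)^2\le(10x(x+u))^k$ and $\psi_{n,\tau}(x)\le\tau^{-2}(10x\max\{x,k/n\})^k$.
- (c) If $y\le4x$ and $\sqrt y\le\sqrt x+\sqrt w$, then $y\le x+3\sqrt{xw}$ and $\gamma(y,u)\le\gamma(x,13(u+w))$.

*Proof.* Part (a) is immediate from the definition.

For (b), we have $\gamma(x,u)^2\le k^4x^k(\sqrt x+\sqrt u)^{2k}$ and $k^4\le5^k$. The bound on $\psi$ then follows from $(1+s/k)^k\le e^s$.

For (c), $y-x=(\sqrt y-\sqrt x)(\sqrt y+\sqrt x)\le3\sqrt{xw}$. Hence
$$y+\sqrt{yu}\le x+\sqrt x\,(3\sqrt w+2\sqrt u)\le x+\sqrt{13x(u+w)},$$
and also $yu\le13x(u+w)$. ∎

**Lemma 5.2.** If $\gamma(x,L/n)\le\tau$, then:

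- (a) $\psi_{n,\tau}(x)\le L^{-2}$.
- (b) $\min\{1,\gamma(x,s/n)/\tau\}^2\le s^2e^{s+1}\psi_{n,\tau}(x)$ for all $s>0$.
- (c) $\psi_{Kn,\tau}(x)\le\psi_{n,\tau}(x)/K$ for all $K\ge6$.

*Proof.* For (a), use $\gamma(x,s/n)\le\tau s/L$ when $s\le L$, and $e^{-s}\le L^{-2}$ when $s>L$.

For $s\ge1$, part (b) follows from the definition of $\psi$. For $s<1$, use $\gamma(x,s/n)\le s\gamma(x,1/n)$ and $(\gamma(x,1/n)/\tau)^2\le e\,\psi_{n,\tau}(x)$.

By (b),
$$\psi_{Kn,\tau}(x)\le\psi_{n,\tau}(x)\max_s\ (s/K)^2e^{1-s/2}\le6K^{-2}\psi_{n,\tau}(x),$$
which gives (c). ∎

By Lemmas 5.1(b) and 5.2(c), all four conditions hold when $n$ is large enough, and also when $\tau$ is large enough. By Fatou's lemma, the least such $n$ and the least such $\tau$ exist.

**Lemma 5.3.** If $n$ is $(\tau,L)$-sufficient and $K\ge1$, then $K^2n$ is $(\tau/K,L)$-sufficient and $6Kn$ is $(\tau,KL)$-sufficient.

*Proof.* Substitute into Definition 4.1. The first claim uses $\gamma(x,u/K^2)\le\gamma(x,u)/K^2$. The second uses Lemma 5.2(c). ∎

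**Lemma 5.4.** If $b\ge3/4$ and $\delta=1-b$, then $\delta/3\le t_\mu\le2\delta$ and $N=\Theta(k^2L(\delta/\varepsilon^2+1/\varepsilon))$.

*Proof.* Write the variance as half the expected squared difference of two independent copies. This gives
$$v\ge b\delta(b^{k-1}-\delta^{k-1})^2\ge\delta F^2/3.$$
Also $t_\mu\le b^{k-1}/F-1\le1/b-1\le2\delta$. The lower bound on $N$ now follows from (S1) and (1).

For the upper bound, let $\tau=\varepsilon F$ and $n=Kk^2L(\delta/\varepsilon^2+1/\varepsilon)$, where $K$ is a large constant. Then (S1) holds. Since $F\ge(3/4)^k$, so do (S4) and $(L/n)^k\le\tau$. For $x\le b$,
$$\gamma(x,s/n)\le\frac{k^2xs}n\,b^{k-2}e^{k\sqrt{s/(nb)}}\le\frac{2xs}{KL}e^{\sqrt{s/L}}\,\tau .$$
This gives (S2), and it gives (S3) because $\sum_i\mu_i^2\le1$. ∎

*Proof of Lemma 4.3.* By Lemma 5.4, it suffices to show $N=\Theta_k(N^\circ)$. Let $\tau=\varepsilon F$.

Conditions (S1), (1), (S2) and (S4) show that $N$ is at least the first, second, third and fifth terms of $N^\circ$, respectively. Under (S2), taking $s=1$ gives $\psi_{n,\tau}(\mu_i)\ge\mu_i^{2k-2}/(en^2\tau^2)$. So (S3) yields the fourth term, up to a constant.

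Conversely, $\gamma(x,u)=O_k(ux^{k-1}+(ux)^{k/2})$, so
$$\sum_i\psi_{n,\tau}(\mu_i)=O_k\left(\frac{\|\mu\|_{2k-2}^{2k-2}}{n^2\tau^2}+\frac F{n^k\tau^2}\right).$$
Thus some $n=O_k(N^\circ)$ satisfies (S1), (S3) and (S4).

Since $(ub)^{k/2}\le ub^{k-1}+u^k$, condition (S2) follows once we show $Lb^{k-1}/\tau=O(N^\circ)$. If $b^{k-1}\le2F$, this quantity is at most $2L/\varepsilon$. Otherwise $v\ge b^{2k-1}/4$, and
$$\frac{b^{k-1}}\tau\le\left(\frac{4v}{\tau^2}\right)^{\frac{k-1}{2k-1}}\left(\tau^{-1/k}\right)^{\frac k{2k-1}}\le\frac{4v}{\tau^2}+\tau^{-1/k}.\qquad∎$$

## 6 Reference $\|\mu\|_k^k$-estimators

In this section $n$ is $(\tau,L)$-sufficient, and the sample has rate $m=Kn$ with $K\ge K_0=2000$. The nonlinear part of the contribution of element $i$ to $Z$ is
$$Q_i=\frac{(X_i)_k}{m^k}-\mu_i^k-k\mu_i^{k-1}(\hat\mu_i-\mu_i),$$
which has mean zero. We control it through $H_i=\Gamma_i+W_i$, where
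$$\Gamma_i=\gamma\left(\mu_i,\frac{400(S_i+1)}m\right),\qquad W_i=(20\hat\mu_i)^k\,\mathbf 1\{X_i\ge k,\ \hat\mu_i>4\mu_i\}.$$
Note that
$$\hat\mu_i>4\mu_i\quad\Longrightarrow\quad\hat\mu_i\le4S_i/m. \tag{2}$$

**Lemma 6.1** (Technical lemma). Both $\sum_i\mathbb E[\min\{1,H_i/\tau\}^2e^{S_i/4}]$ and $\sum_i\mathbb E[W_i^2]/\tau^2$ are at most $C/(K^2L)$.

Enlarge $K_0$ if necessary, so that this bound is at most $1/L$.

**Lemma 6.2** (Technical lemma). With probability at least $1-3e^{-L}$, we have $|\sum_iQ_i|\le C\tau$.

We also need a deterministic estimate. Let $X\ge0$ be an integer, $\hat x=X/m$ and $S=m(\sqrt{\hat x}-\sqrt x)^2$. Taylor's theorem and the inequality $0\le X^k-(X)_k\le\binom k2X^{k-1}$ give
$$\left|\frac{(X)_k}{m^k}-x^k-kx^{k-1}(\hat x-x)\right|\le k^2\max\{x,\hat x\}^{k-1}\,\frac{2S+1}m. \tag{3}$$

*Proof of Lemma 4.4.* We have
$$Z-F=k\sum_i\mu_i^{k-1}(\hat\mu_i-\mu_i)+\sum_iQ_i.$$
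Since $\sum_i\mu_i^{2k-1}\le b^{k-1}F$, facts (A4) and (1) bound the linear term by $\sqrt{2F\tau}+\tau\le F/4+3\tau$, except with probability $2e^{-L}$. Lemma 6.2 now gives (a).

For (b), write
$$D=(M)_k/m^k=1+k(M/m-1)+Q_0.$$
By (1), $k^2L/m\le\tau/(KF)\le1/K$. By (A1), $m(\sqrt{M/m}-1)^2\le L$ except with probability $2e^{-L}$. On that event $k|M/m-1|\le3/\sqrt K$, and (3) with $x=1$ gives $|Q_0|\le6\tau/(KF)$. Hence $D\ge1/2$, and in particular $M\ge k$. Moreover,
$$D(U-F)=k\sum_i(\mu_i^{k-1}-F)(\hat\mu_i-\mu_i)+\sum_iQ_i-FQ_0 .$$
By (A4), (S1) and (1), the first term is at most $3\tau$ in absolute value, except with probability $2e^{-L}$. Lemma 6.2 bounds the second term. ∎

### 6.1 Deferred proofs of technical lemmas

When considering one element of positive mass, we drop its index and write $x=\mu_i$, $\hat x=\hat\mu_i$ and $\psi=\psi_{n,\tau}(x)$.

*Proof of Lemma 6.1.* Apply Lemma 5.2(b) with $s=400(S+1)/K\le(S+1)/4$, and then (A1):
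$$\mathbb E[\min\{1,\Gamma/\tau\}^2e^{S/4}]\le CK^{-2}\psi\,\mathbb E[(S+1)^2e^{S/2}]\le CK^{-2}\psi .$$
By (S3), these terms sum to at most $C/(K^2L)$.

If $X\ge k$, then $X^k\le e^k(X)_k$. Together with (2) and $S^k\le(8k)^ke^{S/8}$, this gives
$$W^2e^{S/4}\le(Ck/m^2)^k(X)_k\,e^{3S/8}.$$
Replacing $X$ by $X+k$ changes $S$ to at most $2S+2k$. So (A3) and (A1) give $\mathbb E[W^2e^{S/4}]\le(Ckx/m)^k$. By (S4), these terms sum to at most $(C/K)^k\tau^2/L$. For large enough $K_0$, this is at most $C^2\tau^2/(K^2L)$.

Finally, use $\min\{1,H/\tau\}^2\le2\min\{1,\Gamma/\tau\}^2+2W^2/\tau^2$. ∎

*Proof of Lemma 6.2.*

**Domination.** We first show that $|Q|\le H$. If $\hat x\le4x$, then (3) and Lemma 5.1(c) give
$$|Q|\le\gamma(x,9(S+1)/m)\le\Gamma.$$
If $\hat x>4x$, then $Q$ is the difference of two nonnegative terms. The first is $(X)_k/m^k\le W$. By (2), the second is at most $kx^{k-1}\hat x\le4kx^{k-1}S/m\le\Gamma$.

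**Truncation.** If $S\le4L$, then (S2) and (2) give
$$\Gamma\le\frac{400(S+1)}{KL}\tau,\qquad W\le\left(\frac{80S}{KL}\right)^k\tau\le\frac{80S}{KL}\tau .$$
In this case $H\le(S+1)\tau/(4L)\le2\tau$. So $H>2\tau$ implies $S>4L$, and Lemma 6.1 yields
$$\Pr[\exists i:H_i>2\tau]\le e^{-L}.$$
Put $\bar Q=Q\,\mathbf 1\{H\le2\tau\}$ and $\theta=L/(2\tau)$. Considering $S\le4L$ and $S>4L$ separately shows that $\theta|\bar Q|\le(S+1)/4$ always holds.

**Bias.** Let $s_*\ge L$ solve $\gamma(x,s_*/n)=\tau$, and let $a=(1+\sqrt{s_*/(nx)})^{k-2}$. Then
$$\psi\ge e^{-s_*},\qquad\tau=k^2x^{k-1}as_*/n.$$

*Case I: $a\le e^{s_*}$.* For $s\ge s_*$, Bernoulli's inequality gives
$$\gamma(x,s/n)/\tau\le(s/s_*)\,a^{s/s_*-1}\le se^s\psi .$$
Hence $\mathbb E[\Gamma\,\mathbf 1\{\Gamma>\tau\}]\le C\tau\psi$ by (A1). Since $\mathbb EQ=0$,
$$|\mathbb E\bar Q|\le\mathbb E[H\,\mathbf 1\{H>2\tau\}]\le C\tau\psi+2\,\mathbb E[W^2]/\tau .$$

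*Case II: $a>e^{s_*}$.* Then $k\sqrt{s_*/(nx)}>s_*$, so $x<k^2/n$. Therefore
$$|\mathbb E\bar Q|\le\mathbb E|Q|\le2x^k+kx^{k-1}\sqrt{x/m}\le3k^2x^{k-1}/n\le3\tau/a\le3\tau\psi .$$

Summing over all elements gives $\sum_i|\mathbb E\bar Q_i|\le C\tau/L$.

**Concentration.** Use $e^y\le1+y+y^2e^{|y|}$, independence and Lemma 6.1:
$$\ln\mathbb E\,e^{\pm\theta\sum_i\bar Q_i}\le\theta\sum_i|\mathbb E\bar Q_i|+\theta^2\sum_i\mathbb E[\bar Q_i^2e^{(S_i+1)/4}]\le CL .$$
For infinite support, the sums converge because $\sum_i\mathbb E|Q_i|<\infty$, and Fatou's lemma applies. By Markov's inequality, $|\sum_i\bar Q_i|\le C\tau$ except with probability $2e^{-L}$. ∎

## 7 Top-level algorithm

Let $c_0=1/(2+2C_0)$. Every step below uses fresh samples.

> **Algorithm 1: $\mathsf{Round}(m;\varepsilon,L)$**
> 1. Compute $Z$ from a sample of rate $K_0J_0m$.
> 2. If $Z=0$ or $\mathsf{Test}(m,c_0\varepsilon Z)$ rejects, decline.
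> 3. Otherwise, return $U$ computed from a sample of rate $4K_0J_0m$.

Call $m$ *early* if $4J_0m<N(\varepsilon,L)$.

**Lemma 7.1.** Let $L\ge4$.

- (a) If $m\ge CN$, the round returns a value with probability at least $4/5$.
- (b) If $m$ is not early, then conditionally on returning, the value lies in $(1\pm C_0\varepsilon)F$ with probability at least $1-7e^{-L}$.
- (c) An early round returns with probability at most $10e^{-L}$. The sum of these probabilities over all early powers of two is at most $C(L+\ln k)e^{-L}$.

*Proof.* (a) Let $\tau=\min\{1/(4C_0),c_0/2\}\,\varepsilon F$. By Lemma 5.3, a constant multiple of $N$ is $(\tau,L)$-sufficient. Lemma 4.4(a) gives $Z\ge F/2$ with probability at least $9/10$, and then $c_0\varepsilon Z\ge\tau$. Apply Lemma 4.6 and the monotonicity of the test.

(b) This is Lemma 4.4(b), applied to the fresh sample of Step 3.

(c) Let $\tau_m$ be the least $\tau$ for which $J_0m$ is $(\tau,L)$-sufficient. Since $m$ is early, Lemma 5.3 gives $\tau_m>2\varepsilon F$. By Lemma 4.4(a), except with probability $5e^{-L}$,
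$$c_0\varepsilon Z\le c_0(1+C_0)\tau_m=\tau_m/2.$$
Lemma 4.7, applied at $\tau_m/2$, therefore bounds the return probability by $\beta_m+8e^{-L}\le10e^{-L}$.

For a second bound, let $J=N/m$ and $\tau=J^{1/4}\varepsilon F$. By Markov's inequality, $\Pr[c_0\varepsilon Z>\tau]\le J^{-1/4}$. The number $(\sqrt J/2)m$ is not $(\tau,L)$-sufficient, since otherwise Lemma 5.3 would make $N/2$ sufficient for $\varepsilon F$. If $\sqrt J/2\ge J_0$, Lemma 4.7 thus bounds the return probability by $\beta_m+CJ^{-1/4}$. For smaller $J$ this bound is trivial.

The sum over early powers of two is consequently at most
$$Ce^{-L}\ln k+C\sum_{r\ge0}\min\{e^{-L},2^{-r/4}\}\le C(L+\ln k)e^{-L}.\qquad∎$$

> **Algorithm 2: $\mathsf{Estimate}(\varepsilon,\eta)$**
> 1. Run $\mathsf{Shortcut}$ with parameters $\varepsilon$ and $L=\ln(8/\eta)$. If it returns a value, output it.
> 2. Let $\varepsilon'=\varepsilon/C_0$ and $L'=C_1(L+\ln\ln(2k))$, where $C_1$ is a large constant.
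> 3. Run $\mathsf{Round}(m;\varepsilon',L')$ for $m=1,2,4,\ldots$, and output the first returned value.

*Proof of Lemma 4.5.* (a) By Lemmas 4.8 and 7.1, the failure probability is at most
$$3e^{-L}+C(L'+\ln k)e^{-L'}+7e^{-L'}\le\eta .$$

Once $m\ge CN(\varepsilon',L')$, each round declines with probability at most $1/5$, while its expected cost only doubles from one round to the next. So the loop halts almost surely. By Lemma 5.3, its expected cost is $O(N(\varepsilon',L'))=O(\rho N(\varepsilon,L))$. This absorbs the possible extension of the last sample to $k$ draws, because $N\ge k^2L/\varepsilon$ by (1).

The output is always $U$ on fresh samples whose number is chosen before they are seen. It is therefore unbiased.

If $b\le3/4$, then $\mathsf{Shortcut}$ costs $O(k^2L/\varepsilon)=O(N)$, and the claim follows. If $b>3/4$, then $\mathsf{Shortcut}$ costs $O(N^*)$. With $\delta=1-b$, Lemmas 4.8 and 5.4 bound the contribution of the loop by
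$$\min\{1,16\delta/\varepsilon\}\cdot O\big(\rho k^2L(\delta/\varepsilon^2+1/\varepsilon)\big)=O(\rho N^*).$$

(b) Hard-wire the value $N_0=N(\varepsilon,L)$ of the given distribution. Replace the loop by calls
$$\mathsf{Round}(\lceil C2^rN_0\rceil;\varepsilon',4rL),\qquad r=1,2,\ldots$$
On any input, the loop errs with probability at most $\sum_r10e^{-4rL}\le\eta/2$, by Lemma 7.1(b,c).

Lemma 5.3 gives $N(\varepsilon',4rL)=O(rN(\varepsilon,L))$. Hence Lemma 7.1(a) eventually applies on every input, so the algorithm halts almost surely. On the given distribution it applies from the first round, so the loop costs $O(N_0)$. The rest of the argument is unchanged. ∎

## 8 Testing an advice

> **Algorithm 3: $\mathsf{Test}(m,\tau)$**
> 1. Draw a sample of rate $m$. Let $\hat b=\max_i\hat\mu_i$ and $G(i)=\hat\mu_i^{k-1}\mathbf 1\{X_i\ge k\}$.
> 2. Draw $m$ fresh pairs $(Y_r,Y_r')$. Let $\hat v=\frac1{2m}\sum_r(G(Y_r)-G(Y_r'))^2$.
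> 3. Accept if all of the following hold:
>    - (T1) $k^2L\hat v/m\le\tau^2$.
>    - (T2) $\gamma(\hat b,26L/m)\le\tau$ and $(20L/m)^k\le\tau$.
>    - (T3) $\sum_{i:X_i\ge k}\psi_{m,\tau}(\hat\mu_i)\le1/L$.
>    - (T4) $L(20k/m)^k\le\varepsilon\tau$.

All four conditions are monotone in $\tau$, and $\mathbb E[\hat v\mid G]=\operatorname{Var}_\mu[G]$.

### 8.1 Accepting a sufficient advice

*Proof of Lemma 4.6.* Write $m=Kn$ with $K$ large, and use the notation of Section 6. Since $\tau\le\varepsilon F$, conditions (S2) and (S4) imply (T4) and
$$(20\max\{k,L\}/m)^k\le\tau. \tag{4}$$
By Lemma 6.1 and Markov's inequality, with probability at least $0.98$,
$$H_i<\tau\ \text{ for all }i,\qquad\sum_iH_i^2\le\frac{C\tau^2}{K^2L}. \tag{5}$$

**Condition (T2).** Assume (5), and consider one element. If $\hat x\le4x$, Lemma 5.1(c) gives
$$\gamma(\hat x,26L/m)\le\gamma(x,351\max\{L,S\}/m)\le\max\{\gamma(b,L/n),H\}\le\tau .$$
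If $\hat x>4x$, Lemma 5.1(b) gives $\gamma(\hat x,26L/m)\le(20\max\{X,L\}/m)^k$. This equals $W\le\tau$ when $X\ge\max\{k,L\}$. Otherwise it is at most $\tau$ by (4).

**Condition (T3).** Consider an element with $X\ge k$. If $\hat x>4x$, then $\psi_{m,\tau}(\hat x)\le W^2/\tau^2$ by Lemma 5.1(b). If $\hat x\le4x$, apply Lemma 5.1(c) and then Lemma 5.2(b), with $s'=13(s+S)/K$:
$$\psi_{m,\tau}(\hat x)\le\psi_{n,\tau}(x)\max_{s\ge1}e^{-s}(s')^2e^{s'+1}\le CK^{-2}e^{S/2}\psi_{n,\tau}(x).$$
The sum in (T3) therefore has expectation at most $C/(K^2L)$. So (T3) fails with probability at most $0.02$.

**Condition (T1).** We claim that every element satisfies
$$x(G-x^{k-1})^2\le\frac{2m}{k^2}H^2+2x^k(4k/m)^{k-1}. \tag{6}$$

- If $\hat x\le4x$, the mean value theorem gives
$$|\hat x^{k-1}-x^{k-1}|\le3k\sqrt{xS/m}\,\big(x+3\sqrt{xS/m}\big)^{k-2}.$$
Hence $x(\hat x^{k-1}-x^{k-1})^2\le m\Gamma^2/k^2$. Also $x(G-\hat x^{k-1})^2\le x(4x)^{k-1}(k/m)^{k-1}$.
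- If $\hat x>4x$ and $X\ge k$, the left side of (6) is at most $\hat x^{2k-1}\le m\hat x^{2k}\le mW^2/k^2$.
- If $\hat x>4x$ and $X<k$, it equals $x^{2k-1}\le x^k(k/m)^{k-1}$.

Now $\operatorname{Var}_\mu[G]\le2v+2\sum_i\mu_i(G(i)-\mu_i^{k-1})^2$. On the event (5), the bounds (6), (S1) and (S4) give
$$k^2L\operatorname{Var}_\mu[G]/m\le C\tau^2/K.$$
By Markov's inequality, (T1) then fails with probability at most $0.02$. ∎

### 8.2 Rejecting an insufficient advice

*Proof of Lemma 4.7.* Set $\beta_m=0$ if $mb\le4L$. Otherwise set
$$\beta_m=\Pr[\gamma(\hat b,26L/m)<\gamma(b,L/m)].$$

**Bounding $\beta_m$.** Let $mb>4L$, and let $S$ be the deviation variable of an element of mass $b$. If $S\le L$, then $\sqrt b\le\sqrt{\hat b}+\sqrt{L/m}$ and $b\le4\hat b$. Lemma 5.1(c) then excludes the event defining $\beta_m$. So $\beta_m\le2e^{-L}$.

By Lemma 5.1(a), this event is also excluded when $\hat b\ge(1-1/k)b$, because $26(1-1/k)^{k-1}>1$. Thus (A1) gives $\beta_m\le2e^{-mb/(4k^2)}$ as well. The powers of two with $mb\ge4k^2L$ contribute $O(e^{-L})$ in total. Only $O(\ln k)$ other powers of two have $\beta_m\ne0$. This proves the first claim.

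**The largest mass.** We may assume
$$(20L/m)^k\le\tau,\qquad LF(20k/m)^k\le\tau^2. \tag{7}$$
Indeed, if either inequality fails, then the test rejects by (T2) or (T4), since $\tau\ge\varepsilon F$.

Suppose $\gamma(b,L/m)>\tau$. Then $mb>4L$, by Lemma 5.1(b) and (7). Hence (T2) holds with probability at most $\beta_m$, and we are done.

From now on, $m$ satisfies (S2) and (S4). So $Jm$ violates (S3) or (S1). Call an element *heavy* if $m\mu_i\ge2k$, and *light* otherwise.

**Case I: $Jm$ violates (S3).** By Lemma 5.2(c), $\sum_i\psi_{m,\tau}(\mu_i)>J/L$. The light elements contribute at most $1/L$, by Lemma 5.1(b) and (7).

The sum in (T3) is at least
$$\sum_{i\text{ heavy}}\psi_{m,\tau}(\mu_i)\,\mathbf 1\{\hat\mu_i\ge\mu_i\}.$$
These summands are independent and lie in $[0,L^{-2}]$, by Lemma 5.2(a). By (A2), their total mean is at least $cJ/L$. For large $J_0$, (A5) shows that (T3) holds with probability at most $e^{-cJL}$.

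**Case II: $Jm$ violates (S1).** Put $B=m\tau/(k^2L)$ and $\theta=m/(kB)^2$. Then
$$b^{k-1}\le B,\qquad v>JB\tau,\qquad\theta v>JL .$$
For $a\in[0,b^{k-1}]$, let $d_i=|\mu_i^{k-1}-a|\le B$ and $w_i=\mu_id_i^2$. By continuity, we can choose $a$ so that the elements with $\mu_i^{k-1}>a$ and those with $\mu_i^{k-1}<a$ contribute equally to $\sum_iw_i$. Each group contributes at least $v/2$.

Let $I_+$ consist of the heavy elements of the first group, and let $I_-$ consist of all positive-mass elements of the second. By (7), the light elements of the first group contribute at most $F(2k/m)^{k-1}\le B\tau\le v/4$. So both $I_+$ and $I_-$ have total weight at least $v/4$.

Call $i\in I_+$ *good* if $G(i)\ge a+d_i/2$. Call $i\in I_-$ *good* if $G(i)\le a-d_i/2$. By (A2), each of these elements is good with probability at least $c$.

An element that is not good satisfies
$$|(\hat\mu_i/\mu_i)^{k-1}-1|\ge d_i/(2B).$$
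This includes the case $i\in I_+$ with $X_i<k$, where $\hat\mu_i<\mu_i/2$. It follows that $|\sqrt{\hat\mu_i/\mu_i}-1|\ge d_i/(8kB)$, that is, $S_i\ge\theta w_i/64$.

Writing $y=\theta w_i$, we obtain from (A1)
$$\mathbb E\,e^{-y\mathbf 1\{i\text{ good}\}}\le\min\{1-c(1-e^{-y}),\ 3e^{-y/64}\}\le e^{-c'y}$$
for an absolute constant $c'>0$. By independence and Markov's inequality, except with probability $2e^{-cJL}$, the good elements in each of $I_+$ and $I_-$ have total weight at least $cv$.

On this event $\operatorname{Var}_\mu[G]\ge cv$. To see this, use the good elements of $I_+$ if $\mathbb E_\mu G\le a$, and those of $I_-$ otherwise.

If (T2) holds, then $0\le G\le\hat b^{k-1}\le B$. Conditionally on such a $G$, (A5) gives $\hat v\ge cv$, except with probability $e^{-cmv/B^2}\le e^{-cJL}$. For large $J_0$, this value of $\hat v$ violates (T1).

The acceptance probability in either case is thus at most $3e^{-cJL}$. Taking $J_0\ge1/c$ completes the proof. ∎

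## 9 Distributions with a dominant element

> **Algorithm 4: $\mathsf{Shortcut}$**
> 1. Draw $\lceil64kL/\varepsilon\rceil$ pairs. Let $\hat d$ be the fraction of unequal pairs.
> 2. If $\hat d>\varepsilon/8$, decline.
> 3. Otherwise, return $U$ computed on $M=\lceil C_2(k^2L\hat d/\varepsilon^2+kL/\varepsilon)\rceil$ fresh samples, where $C_2$ is a large constant.

*Proof of Lemma 4.8.* We have $\mathbb E\hat d=1-\|\mu\|_2^2\in[\delta,2\delta]$. Markov's inequality gives the bound on declining. The two cost bounds follow from $\mathbb E\hat d\le2\delta$ and from the fact that $\hat d\le\varepsilon/8$ in Step 3.

By (A5), $\delta\le\max\{2\hat d,\varepsilon/(8k)\}$ except with probability $e^{-L}$. If this holds and Step 3 is reached, then
$$\delta\le\varepsilon/4,\qquad M\ge(C_2/2)(k^2L\delta/\varepsilon^2+kL/\varepsilon).$$

Let $D$ count the fresh samples that differ from the element of mass $b$. By (A4), $|D/M-\delta|\le\varepsilon/(100k)$ except with probability $2e^{-L}$. In that case, for $0\le j<k$,
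$$\left|\frac D{M-j}-\frac DM\right|\le\frac{2kD}{M^2}\le\frac\varepsilon{100k}.$$
The dominant element therefore contributes
$$\prod_{j<k}\left(1-\frac D{M-j}\right)\in(1\pm\varepsilon/10)\,b^k$$
to $U$. The other elements contribute at most $(D/M)^k$ to $U$ and at most $\delta^k$ to $F$. Both of these amounts are at most $(\varepsilon/3)^k\le\varepsilon b^k/5$. Hence $|U-F|\le\varepsilon F$. ∎

## 10 Tools for the lower bound

In Sections 10 and 11, let $\varepsilon\le1/200$, $L=\ln(8/\eta)$ and $\tau=\varepsilon F$. Call a nonzero finite measure *far* if its normalization $\nu$ satisfies $|\|\nu\|_k^k-F|\ge3\tau$. The correct output ranges for $\mu$ and $\nu$ are then disjoint.

Fix an $(\varepsilon,\eta)$-estimator with finite expected cost $T_0$ on $\mu$. If it draws no samples with probability $p$, then it errs with probability at least $p/2$ on one of two inputs with disjoint output ranges. Hence $T_0\ge1/3$. Set $m=3000T_0$.

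Give the estimator a Poisson sample in uniformly random order. Let $\mathcal E$ be the event that it halts without running out of samples and outputs a value in $(1\pm\varepsilon)F$.

- If the counts have means $m\mu_i$, then $\Pr[\mathcal E]\ge0.66$. This follows from Markov's inequality for the stopping time and Chebyshev's inequality for the sample size, both at $m/2$.
- If the counts have means $m\tilde\nu_i$ for a far measure $\tilde\nu$, then $\Pr[\mathcal E]\le\eta$. Indeed, the estimator sees a prefix of an independent sequence from the normalization of $\tilde\nu$.

By (A6), for any two laws and any event $\mathcal A$,
$$\mathbb P(\mathcal A)\ge0.6,\quad\mathbb Q(\mathcal A)\le\eta\quad\Longrightarrow\quad D_{\rm KL}(\mathbb P\|\mathbb Q)\ge cL. \tag{8}$$
In particular, every far measure satisfies
$$m\sum_i\left(\mu_i\ln\frac{\mu_i}{\tilde\nu_i}-\mu_i+\tilde\nu_i\right)\ge cL. \tag{9}$$

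Let $g(x,h)=(x+h)^k-x^k-kx^{k-1}h$.

**Lemma 10.1.** $g(x,4\sqrt{xu})\ge\gamma(x,u)$.

*Proof.* We have
$$g(x,h)=k(k-1)\int_0^h(h-y)(x+y)^{k-2}\,dy\ge\frac{k^2h^2}{16}(x+h/2)^{k-2}.$$
Substitute $h=4\sqrt{xu}$. ∎

**Lemma 10.2.** If $n$ satisfies (S3) with $\tau=\varepsilon F$, then $4n$ satisfies (S4).

*Proof.* Suppose not, so that $1/n>(4/k)(\varepsilon^2/L)^{1/k}\|\mu\|_k$. Consider an element of positive mass. Write $\mu_i=y\|\mu\|_k$ with $y=e^{-j/k}$ and $j\ge0$, and put $s=\min\{k,\max\{1,j\}\}$.

We have $\sqrt y+2\sqrt{s/k}\ge e^{s/(2k)}$. This is clear if $s=k$. Otherwise $j\le s<k$, and the left side is at least $1+3s/(2k)$. By Lemma 5.1(a),
$$\frac{\gamma(\mu_i,s/n)}\tau\ge\frac{\gamma(y,4s/k)}{\sqrt L}=\frac{4ks\,y^{k/2}\big(\sqrt y+2\sqrt{s/k}\big)^{k-2}}{\sqrt L}>\frac{y^{k/2}e^{s/2}}{\sqrt L}.$$
Also $e^{-s}\ge y^k/e>y^k/L$. Hence $\psi_{n,\tau}(\mu_i)>y^k/L=\mu_i^k/(FL)$. Summing over $i$ contradicts (S3). ∎

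## 11 An $\Omega(N^*)$ lower-bound

*Proof of Lemma 4.9.* We show that $m\ge cN^*$.

**Very light elements.** Let $1-\theta=e^{-5\varepsilon/k}$. Let $\nu$ be $(1-\theta)\mu$ plus $\theta$ times the uniform distribution on $R$ elements. As $R\to\infty$, $\|\nu\|_k^k\to e^{-5\varepsilon}F$, so $\nu$ is eventually far. Its divergence in (9) is at most $5\varepsilon/k$. Thus
$$m\ge ckL/\varepsilon. \tag{10}$$

**Tilting.** Suppose $t_\mu\ge6\varepsilon/k$. Put
$$\nu_i=\mu_i(1+y_i),\qquad y_i=\frac{3\varepsilon}{kt_\mu}\left(\frac{\mu_i^{k-1}}F-1\right)\ge-\frac12 .$$
This is a distribution, and convexity gives $\|\nu\|_k^k\ge F+k\sum_i\mu_i^ky_i=F+3\tau$. For $y\ge-1/2$ we have $-\ln(1+y)\le-y+y^2$. So the divergence is at most $\sum_i\mu_iy_i^2=9\varepsilon^2/(k^2t_\mu)$, and
$$m\ge ck^2Lt_\mu/\varepsilon^2. \tag{11}$$
If $t_\mu<6\varepsilon/k$, then (11) follows from (10).

For $b>3/4$, the bounds (10), (11) and Lemma 5.4 finish the proof. Assume from now on that $b\le3/4$. We show that a constant multiple of $m$ satisfies (S1)–(S4). Condition (S1) is given by (11).

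**Raising the largest mass.** Choose $h>0$ with $g(b,h)=24\tau$. Obtain $\tilde\nu$ by adding $h$ to an element of mass $b$. Since $\binom k2b^{k-2}h^2\le24\varepsilon b^{k-1}$, we have $k^2h^2\le96\varepsilon$, and hence $(1+h)^k\le2$. Using $F\le b^{k-1}$,
$$\sum_i\tilde\nu_i^k-F(1+h)^k=\sum_{j=1}^k\binom kj(b^{k-j}-F)h^j\ge(1-b)\,g(b,h)\ge6\tau .$$
So $\tilde\nu$ is far. Its divergence is $h-b\ln(1+h/b)$, which is at most $u=\min\{h,h^2/b\}$. Therefore $m\ge cL/u$.

We have $u^k\le h^k\le24\tau$, and Lemma 10.1 gives $\gamma(b,u/16)\le g(b,h)=24\tau$. Thus $384L/u=O(m)$ satisfies (S2).

**Raising random masses.** Choose $n_0$ with $m\le n_0=O(m)$ that satisfies (S1) and (S2). Let $n=Kn_0$, where $K\ge32$ is a large constant, and write $\psi_i=\psi_{n,\tau}(\mu_i)$. We claim that
$$\sum_i\psi_i\le800/L. \tag{12}$$
Given (12), Lemma 5.2(c) shows that $800n$ satisfies (S3). Lemma 10.2 then gives $N\le3200n=O(m)$, as required.

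Suppose (12) fails. By Lemma 5.2(a), there is a finite set $I$ of positive-mass elements with
$$800/L\le\sum_{i\in I}\psi_i\le801/L.$$
For $i\in I$, let $s_i$ attain the maximum defining $\psi_i$, and put $\gamma_i=\gamma(\mu_i,s_i/n)$. Then $\gamma_i\le\tau$, because otherwise $s_i>1$ and decreasing $s_i$ would increase the maximized expression. Together with (S2), this gives $\gamma_i\le\tau s_i/L$. Define
$$h_i=4\sqrt{s_i\mu_i/n},\qquad\theta_i=Le^{-s_i}\gamma_i/\tau\le s_ie^{-s_i}.$$
Since $\psi_i=e^{-s_i}\gamma_i^2/\tau^2$,
$$\sum_I\theta_i\gamma_i\ge800\tau,\qquad\sum_I\theta_i^2e^{s_i}\le801L. \tag{13}$$

We define two joint laws of bits $(\xi_i)_{i\in I}$ and counts $(X_i)$. Let $\tilde\nu^\xi$ equal $\mu_i+h_i\xi_i$ on $I$ and $\mu_i$ elsewhere.

- Under $\mathbb Q$, the bits are independent with means $\theta_i$. Given the bits, the counts are independent Poisson variables with means $m\tilde\nu_i^\xi$.
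- Under $\mathbb P$, the counts are independent Poisson variables with means $m\mu_i$. Given the counts, the bits have the same conditional law as under $\mathbb Q$.

Let $\ell_i$ be the likelihood ratio of $\mathrm{Poi}(m(\mu_i+h_i))$ to $\mathrm{Poi}(m\mu_i)$. Then
$$\chi_i:=\mathbb E_{\mathbb P}(\ell_i-1)^2=e^{mh_i^2/\mu_i}-1\le e^{16s_i/K}-1\le16e^{s_i}/K.$$
Using $-\ln(1+y)\le-y+y^2$ again, and then (13),
$$D_{\rm KL}(\mathbb P\|\mathbb Q)=-\sum_I\mathbb E_{\mathbb P}\ln(1+\theta_i(\ell_i-1))\le\sum_I\theta_i^2\chi_i\le CL/K. \tag{14}$$

It remains to show that $\tilde\nu^\xi$ is usually far under $\mathbb P$. Under this law the bits are independent, with means
$$\theta_i'=\mathbb E_{\mathbb P}\,\frac{\theta_i\ell_i}{1-\theta_i+\theta_i\ell_i}.$$
Jensen's inequality gives $\theta_i'\le\theta_i$. Applied under the law with density $\ell_i$, it gives $\theta_i'\ge\theta_i/(1+\theta_i\chi_i)$. Since $\theta_i\chi_i\le s_ie^{-s_i/2}\le1$, we have $\theta_i'\ge\theta_i/2$.

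Hence $\sum_I\gamma_i\xi_i$ has mean at least $400\tau$ and variance at most $\tau$ times its mean. By Chebyshev's inequality, it is at least $200\tau$ with probability at least $0.99$.

For any real numbers $f_i$, Cauchy–Schwarz, (13) and $s_i\theta_i\le1$ give
$$\mathbb E_{\mathbb P}\Big(\sum_If_ih_i\xi_i\Big)^2\le\Big(\sum_I|f_i|h_i\theta_i\Big)^2+\sum_If_i^2h_i^2\theta_i\le\frac{CL}n\sum_i\mu_if_i^2 .$$
Apply this to
$$\Lambda=k\sum_I(\mu_i^{k-1}-F)h_i\xi_i,\qquad\Delta=\sum_Ih_i\xi_i .$$
By (S1) and (1) at $n_0$, we get $\mathbb E\Lambda^2\le C\tau^2/K$ and $\mathbb E(k\Delta)^2\le C\varepsilon/K$. For large $K$, both $|\Lambda|\le\tau$ and $(k\Delta)^2\le\varepsilon$ hold with probability at least $0.98$.

When all these events occur, $(1+\Delta)^k\le1+k\Delta+(k\Delta)^2\le2$. Lemma 10.1 then gives
$$\sum_i(\tilde\nu_i^\xi)^k-F(1+\Delta)^k\ge\sum_I\gamma_i\xi_i+\Lambda-F(k\Delta)^2\ge198\tau,$$
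so $\tilde\nu^\xi$ is far.

The event "$\mathcal E$ occurs and $\tilde\nu^\xi$ is far" thus has $\mathbb P$-probability at least $0.63$ and $\mathbb Q$-probability at most $\eta$. For large $K$, this contradicts (8) and (14). Therefore (12) holds. ∎

## 12 An $\Omega(\log\log k)$ lower-bound for adaptation

*Proof of Lemma 4.10.* Let $T$ be the number of samples drawn. Suppose that $\mathbb E_\mu T\le rN^*(\mu)$ for every $\mu$. Lemma 4.9 gives $r\ge c$. It therefore suffices to prove $rL\ge c\ln\ln k$ for $k$ larger than an absolute constant.

**The instances.** For a large integer $R$, put $F_0=R^{1-k}$ and $z=(10\varepsilon F_0)^{1/k}$. Let $\mu^\theta$ have one element of mass $x=(1-\theta)z$ and $R$ elements of mass $(1-x)/R$. As $R\to\infty$,
$$z\to0,\qquad Rz\to\infty,\qquad\|\mu^\theta\|_k^k/F_0\to1+10\varepsilon(1-\theta)^k .$$
Consider $\theta\in[k^{-3/4},k^{-1/2}]$, and take $R$ large in terms of $k,\varepsilon,L$. Then $\|\mu^\theta\|_k^k/F_0\in[1/2,1+\varepsilon]$, whereas $\|\mu^0\|_k^k/F_0\ge1+9\varepsilon$. So $\mu^\theta$ and $\mu^0$ have disjoint correct output ranges.

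**Their complexity.** We check that $n=400L/(\theta^2z)$ is $(\tau,L)$-sufficient for $\mu^\theta$, where $\tau=\varepsilon\|\mu^\theta\|_k^k\ge z^k/20$. Note that $b=x$ and $1/R\le k/n$ for large $R$.

- (S1): Since $v\le x^{2k-1}+F_0^2$,
$$k^2Lv/n\le k^2z^{2k}(1-\theta)^{2k-1}+k^2zF_0^2\le\tau^2.$$
The first term is small because $k\theta\ge k^{1/4}$, and the second because $z\to0$.
- (S2): We have $\gamma(x,L/n)\le k^2z^k(1-\theta/2)^{k-2}\le\tau$ and $(L/n)^k\le(z/400)^k\le\tau$.
- (S4): Since $k\theta^2\le1$, we have the stronger bound
$$L(20k/n)^k\le20^{-k}z^k\le e^{-k}\tau\le\varepsilon\tau.$$
- (S3): The largest element contributes at most $L^{-2}$, by Lemma 5.2(a). The others contribute at most $2^{-k}/L$, by Lemma 5.1(b) and the preceding bound.

Thus $N^*(\mu^\theta)\le n$. Put $A=4800rL$. By Markov's inequality, $\Pr_\theta[\theta^2zT>A]\le1/12$. We may assume $A\le\ln\ln k$, since otherwise we are done.

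**Windows of stopping times.** The divergence per sample satisfies $D_{\rm KL}(\mu^\theta\|\mu^0)\le2\theta^2z$. Let $\mathcal E_\theta$ be the event that the output is correct for $\mu^\theta$ and
$$1/144<\theta^2zT\le A.$$

By Pinsker's inequality, the laws of the first $\lfloor1/(144\theta^2z)\rfloor$ samples under $\mu^\theta$ and $\mu^0$ are within total variation $1/12$. Under $\mu^0$, an output that is correct for $\mu^\theta$ has probability at most $1/3$. Hence
$$\Pr\nolimits_\theta[\mathcal E_\theta]\ge\frac23-\frac1{12}-\left(\frac13+\frac1{12}\right)=\frac16 .$$
The event $\mathcal E_\theta$ depends on at most $A/(\theta^2z)$ samples. By (A6),
$$\tfrac16\ln(1/\Pr\nolimits_0[\mathcal E_\theta])-\ln2\le2A,$$
so $\Pr_0[\mathcal E_\theta]\ge e^{-12A}/64$.

Take $\theta=k^{-1/2}(\ln k)^{-j}$ for the integers $0\le j\le\ln k/(4\ln\ln k)$. Since $(\ln k)^2\ge144A$, the corresponding windows for $T$ are disjoint. Summing the probabilities under $\mu^0$ gives
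$$1\ge\frac{\ln k}{4\ln\ln k}\cdot\frac{e^{-12A}}{64}.$$
Therefore $A\ge c\ln\ln k$. ∎

## Appendix A. Standard large-deviation bounds

In (A1)–(A3), let $X\sim\mathrm{Poi}(\lambda)$ and $S=(\sqrt X-\sqrt\lambda)^2$.

**(A1)** $\Pr[S\ge s]\le2e^{-s}$, and hence $\mathbb Ee^{3S/4}\le7$. This is Chernoff's bound combined with $a\ln(a/\lambda)-a+\lambda\ge(\sqrt a-\sqrt\lambda)^2$.

**(A2)** $\Pr[X\le\lambda]\ge c$, and $\Pr[X\ge\lambda]\ge c$ if $\lambda\ge1$. For $\lambda\ge1$, both follow from Hölder's inequality and $\mathbb E(X-\lambda)^4\le4\lambda^2$. For $\lambda<1$, use $\Pr[X=0]\ge1/e$.

**(A3)** $\mathbb E[(X)_kf(X)]=\lambda^k\,\mathbb Ef(X+k)$ for nonnegative $f$.

**(A4)** (Bernstein.) Let $|f_i|\le B$. In a sample of rate $m$, or of fixed size $m$, with probability at least $1-2e^{-L}$,
$$\Big|\sum_if_i(\hat\mu_i-\mu_i)\Big|\le\sqrt{\frac{2L\sum_i\mu_if_i^2}m}+\frac{BL}m .$$

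**(A5)** (Chernoff.) If $Y$ is a sum of independent variables in $[0,B]$, then $\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/(8B)}$.

**(A6)** (Data processing.) If an event has probabilities $p$ and $q$ under $\mathbb P$ and $\mathbb Q$, then
$$D_{\rm KL}(\mathbb P\|\mathbb Q)\ge p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\ge\max\left\{2(p-q)^2,\ p\ln\frac1q-\ln2\right\}.$$
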